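# Learning One's Own Part of a Moving Nash Equilibrium Takes $N+1$ Function Values per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies strongly monotone online games with $N$ players and bandit feedback. Known bounds on a player's dynamic regret require the whole equilibrium to move slowly. We ask whether it suffices that the player's own equilibrium strategy moves slowly. The answer depends on the number $k$ of function evaluations per round. With one-point feedback, every algorithm can be forced to have linear regret for a player whose equilibrium strategy is constant. With $k\le N$, the regret remains $\Omega(T/\log^2T)$. With $k=N+1$, a distributed algorithm attains a polynomial rate governed by the player's own path variation, under time-varying coupled constraints and delays. The threshold thus depends on the number of players and not on the dimensions of their strategies. For scalar strategies and interior equilibria without coupled constraints, the optimal regret at the threshold is $\Theta(T^{1-2/N}V^{2/N})$, where $V\ge1$ bounds the player's own variation.

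## I. Introduction

Games in which players compete for a shared resource arise in markets and networks, and their usual solution concept is the generalized Nash equilibrium (GNE) [2]. In an online game, costs and constraints change in every round and are disclosed only after play. The players try to follow the resulting sequence of variational GNEs.

Distributed algorithms for this task were proposed in [3], [4] under gradient feedback. Meng, Li and Chen [1] treated one-point bandit feedback, with and without delays. Without coupled constraints, tracking bounds were obtained in [5] and improved for gradient feedback in [6]. These guarantees involve the path variation of the entire equilibrium. In [7] a variation is defined for each player, but all of them are assumed small. For time-invariant games, payoff-based GNE learning has polynomial rates with either one or two evaluations per round [8].

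Regret, however, is an individual quantity. Consider the Nash–Cournot example of [1]. By the equilibrium formula given there, the output of firm 10 is constant, while the other nineteen outputs oscillate forever. The joint path variation is linear in $T$, so bounds based on it say nothing about firm 10. This suggests the following question.

*Can a player learn its own slowly moving equilibrium strategy from function values, however fast the rest of the equilibrium moves?*

To our knowledge, this question has not been considered. For a single decision maker, one evaluation per round gives polynomially sublinear regret [9], and two recover the $\sqrt T$ rate of gradient feedback [10]. The answer here is different. Our contributions are as follows.

1. For every $N\ge2$, one-point feedback can force linear regret on a player whose equilibrium strategy never moves (Theorem 1). With up to $N$ points, the regret is $\Omega(T/\log^2T)$ (Theorem 2). The logarithm cannot be removed in general (Theorem 3).
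2. With $N+1$ points, a distributed algorithm bounds each player's regret at a polynomial rate in terms of that player's own variation. It handles coupled constraints, and delay costs only an additive term (Theorem 4).
3. If there is no coupled constraint and the number of points exceeds the total dimension, we determine the optimal individual tracking rate. All players attain it at once without knowing their variations (Theorem 5).

Section II formulates the problem. Section III treats at most $N$ points, and Section IV treats $N+1$ or more. Section V gives an example, and Section VI concludes.

*Notations.* $[N]=\{1,\dots,N\}$, $\mathbb B^n$ is the Euclidean unit ball, $\Pi_S$ is the projection onto $S$, and $[\cdot]_+$ is the positive part. $\mathrm{TV}$ is total variation distance, with values in $[0,1]$. The positive constants $c,C$ may change from line to line. They depend only on the dimensions and on the constants in Assumptions 1 and 2.

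## II. Problem Formulation and Preliminaries

### A. Problem Formulation

There are $N\ge2$ players. Player $i$ has a strategy set $X_i\subset\mathbb R^{n_i}$. Put $X=\prod_iX_i$ and $n=\sum_in_i$. In round $t$, player $i$ has a cost $f_{i,t}:X\to\mathbb R$ and a local constraint function $g_{i,t}:X_i\to\mathbb R^m$. The coupled constraint is $g_t(x):=\sum_ig_{i,t}(x_i)\le0$, and the pseudo-gradient is $F_t=(\nabla_if_{i,t})_{i\in[N]}$. The sequence of games is fixed in advance. The players know $T$ and the constants below.

**Assumption 1.** Each $X_i$ is compact and convex, with $r\mathbb B^{n_i}\subseteq X_i\subseteq B\mathbb B^{n_i}$. Each $f_{i,t}$ is continuous, is differentiable in $x_i$, and satisfies $|f_{i,t}|\le B$. On $X$, the map $F_t$ is bounded by $B$, $L$-Lipschitz and $\mu$-strongly monotone.

**Assumption 2.** The components of $g_{i,t}$ are convex, $\|g_{i,t}\|\le B$, $\|\nabla g_{i,t}\|\le B$, and $\nabla g_{i,t}$ is $L$-Lipschitz. There are $x_t^*\in X$ and $\lambda_t^*\in[0,\Lambda]^m$ with $g_t(x_t^*)\le0$, $\langle\lambda_t^*,g_t(x_t^*)\rangle=0$ and
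$$\langle F_t(x_t^*)+\nabla g_t(x_t^*)^\top\lambda_t^*,\,x-x_t^*\rangle\ge0\quad\text{for all }x\in X.\tag{1}$$

Then $x_t^*$ is the unique variational GNE. This is essentially the setting of [1], with Lipschitz continuity of $\nabla g_{i,t}$ added. A game has *no coupled constraint* if $g_{i,t}\equiv-\mathbf 1$.

We use *$k$-point feedback* as in [10]. In round $t$, the players choose a profile $x_t\in X$ and, at the same time, $k$ query profiles in $X$. For each query $y$, player $i$ learns the exact values $f_{i,t}(y)$ and $g_{i,t}(y_i)$. The model of [1] is the case $k=1$, $y=x_t$.

**Assumption 3.** Feedback arrives with delay $\tau\ge0$, and messages are relayed over a connected graph. Data about round $t$ can therefore reach all players before round $t+\ell$, where $\ell=\tau+1+\text{diameter}$ is known.

Our lower bounds hold for all randomized algorithms, including centralized ones that see every player's feedback without delay.

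As in [1], the dynamic regret and the constraint violation are
$$Reg_i(T)=\sum_{t=1}^T\big(f_{i,t}(x_{i,t},x^*_{-i,t})-f_{i,t}(x_t^*)\big),\qquad R_g(T)=\Big\|\Big[\sum_{t=1}^Tg_t(x_t)\Big]_+\Big\|.$$
Define the individual tracking error and the *individual path variation* by
$$Err_{i,p}(T)=\sum_{t=1}^T\|x_{i,t}-x^*_{i,t}\|^p,\qquad V_i=\sum_{t<T}\|x^*_{i,t+1}-x^*_{i,t}\|.$$
By convention, the game does not change after round $T$. We always have $|Reg_i|\le B\,Err_{i,1}$. Call the equilibria *interior* if $F_t(x_t^*)=0$ for all $t$. In that case
$$\tfrac\mu2Err_{i,2}(T)\le Reg_i(T)\le\tfrac L2Err_{i,2}(T).\tag{2}$$

Our algorithms use feedback only from *test rounds* $t_j=t_0+jq$, where $j\ge0$ and $1\le t_0\le q$. Sums over $j$ range over $t_j\le T$. Suppose that player $i$ plays $z^j$ whenever $t_j\le t<t_{j+1}$. The triangle inequality and the boundedness of $X_i$ give, for $1\le p\le n$,
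$$Err_{i,p}(T)\le Cq\Big(1+V_i+\sum_j\|z^j-x^*_{i,t_j}\|^p\Big).\tag{3}$$

### B. Normal Map

On $\mathcal Z=X\times[0,\Lambda]^m$, let $M_t(x,\lambda)=(F_t(x)+\nabla g_t(x)^\top\lambda,\,-g_t(x))$. Robinson's normal map [11] is
$$R_t(w)=M_t(\Pi_{\mathcal Z}w)+w-\Pi_{\mathcal Z}w,\qquad w\in\mathbb R^{n+m}.$$
It is $C$-Lipschitz. Fix a constant $B_0$ bounding $\|M_t(\zeta)\|+\|\zeta\|$ on $\mathcal Z$, and put $I=[-B_0-1,B_0+1]$. Then $\|R_t(w)-w\|\le B_0$.

**Lemma 1.** Let $d\le n+m$, and let $R:\mathbb R^d\to\mathbb R^d$ be $C$-Lipschitz with $\|R(w)-w\|\le B_0$. If $w$ is uniform on $I^d$, then $\mathbf P(R(w)\in A)\ge c\operatorname{vol}(A)$ for every closed $A\subseteq[-1,1]^d$.

*Proof:* For $y\in A$, the map $w\mapsto y+w-R(w)$ sends $I^d$ into itself. By Brouwer's theorem it has a fixed point, at which $R(w)=y$. So $R$ maps $I^d\cap R^{-1}(A)$ onto $A$. A $C$-Lipschitz map increases volume by a factor of at most $C^d$. ∎

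### C. Gradient Approximation

Let $\xi\in X$ and $\delta\in(0,1]$, and let $v\in\mathbb R^{n_i}$ be a unit vector. Both $y=(1-\delta)\xi$ and $y'=(y_i+r\delta v,y_{-i})$ lie in $X$. By the mean value theorem,
$$\Big|\frac{f_{i,t}(y')-f_{i,t}(y)}{r\delta}-\langle\nabla_if_{i,t}(\xi),v\rangle\Big|\le C\delta,\tag{4}$$
and likewise for $g_{i,t}$. Hence $N+1$ queries give one directional derivative per player, and $n+1$ queries give $F_t(\xi)$ to any accuracy.

We also use the one-point identity of [9]. If $u$ is uniform on the unit sphere of $\mathbb R^d$ and $f$ is continuously differentiable, then $\frac d\rho\mathbf E[f(x+\rho u)u]$ is the average of $\nabla f$ over $x+\rho\mathbb B^d$.

## III. Bandit Feedback with at Most $N$ Points

The lower bounds are stated for $X_i=[-1,1]$ and no coupled constraint. They extend to cubes of any dimensions, with a larger $B$, by adding half the squared norm of each player's extra coordinates to its cost.

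Let $a\in(2,3)$ be the first zero of the Bessel function $J_0(a)=\frac1{2\pi}\int_0^{2\pi}\cos(a\sin w)\,dw$, and define
$$H(\alpha,v)=\int_0^\alpha\cos(a\sin w-v)\,dw.$$
The integral over one period is $2\pi J_0(a)\cos v=0$. Thus $H$ is $2\pi$-periodic in $\alpha$, and $|H|,|\partial_vH|\le\pi$. Integrals of this form are used as corrugations in convex integration [12].

For an integer $K\ge1$, put
$$\Delta=\frac1{4KN^2},\qquad\theta=\frac{\Delta}{4\sqrt N}.$$
A stage game is specified by a sign $s$, a phase $\omega$, integers $Z_2,\dots,Z_N\in\{0,\dots,K\}$, and continuous functions $h_j(x_{-j})$ with $|h_j|\le N$. With $\alpha=\omega+sx_1$ and $v=(x_2+\dots+x_N)/\Delta$, its costs are
$$\begin{aligned}f_1&=\tfrac12x_1^2-\theta H(\alpha,v),\\ f_2&=\tfrac12x_2^2-\Delta(\pi Z_2+a\sin\alpha)x_2+h_2(x_{-2}),\\ f_j&=\tfrac12x_j^2-\Delta\pi Z_jx_j+h_j(x_{-j}),\qquad j\ge3.\end{aligned}\tag{5}$$

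**Lemma 2.**

1. The game (5) satisfies Assumption 1 with $r=1$, $\mu=\frac12$, $L=\frac32$ and $B=N+2$. Its equilibrium is interior, and
$$x_1^*=\theta s(-1)^{Z_2+\dots+Z_N}.$$
2. For each $b\in\{\pm1\}$, consider a random sequence of games (5) with $x^*_{1,t}=b\theta$ for all $t$. Suppose that the two laws of an algorithm's transcript (its actions, queries and observations) are within total variation $\varepsilon$. Then some fixed sequence has $\mathbf E[Reg_1(T)]\ge(1-\varepsilon)\theta^2T/4$.

*Proof:* See Appendix A. ∎

To hide $b$ from several queries, we draw each stage game as follows. Let $\omega$ be uniform on $[0,2\pi)$. For $j\ge2$ and $p\in[K]$, take fair bits $z_{j,p}$. Take also slopes $u_{j,p,l}$ and offsets $e_{j,p}(x_1)$, uniform on $[-1/K,1/K]$. All these draws are independent. Set
$$Z_j=\sum_pz_{j,p},\qquad s=b(-1)^{\sum_jZ_j},\qquad h_j=\sum_p\Big(e_{j,p}(x_1)+\sum_{l\ne1,j}u_{j,p,l}\,x_l\Big).\tag{6}$$
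The offsets are called *constant* if they do not depend on $x_1$. They are called *ideal* if they are drawn independently for each distinct queried value of $x_1$. Ideal offsets are only a device for the proof.

**Lemma 3.** Fix $k$ queries. Suppose that $k\le N$ and the offsets are ideal, or that $k\le N-1$ and they are constant. Then the laws of the observed values for $b=1$ and $b=-1$ are within total variation $2^{-K}$.

*Proof:* See Appendix B. ∎

The first main result answers our question negatively in the feedback model of [1].

**Theorem 1.** Let $N\ge2$ and $k=1$. For every algorithm and every $T$, there is an online game with $V_1=0$ and
$$\mathbf E[Reg_1(T)]\ge\frac{T}{2^{10}N^5}.$$
Its costs are real analytic, with derivatives of each order bounded independently of $t$ and $T$.

*Proof:* In (5), take $K=1$, $Z_j=0$, $h_j=0$ and $s=b$, with an independent uniform phase $\omega_t$ in each round. Then $x^*_{1,t}=b\theta$. The values observed at a query $y$ are a fixed function of $y$ and of $\omega_t+by_1$ modulo $2\pi$. Given the past and $y$, this angle is uniform for both values of $b$. The two transcripts therefore have the same law, and Lemma 2 applies with $\varepsilon=0$. ∎

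**Theorem 2.** Let $k\le N$. For every algorithm and every $T$, there is an online game with $C^\infty$ costs, the constants of Lemma 2, $V_1=0$ and
$$\mathbf E[Reg_1(T)]\ge\frac{T}{2^{11}N^5\lceil\log_2(4T)\rceil^2}.$$
If $k\le N-1$, the costs can also be taken Lipschitz in all variables, with a constant depending only on $N$.

*Proof:* Let $K=\lceil\log_2(4T)\rceil$. For fixed $b$, draw the stage games independently by (6), so that $x^*_{1,t}=b\theta$. Coupling the observations round by round, Lemma 3 shows that the two transcripts are within total variation $T2^{-K}\le\frac14$.

For $k\le N-1$, use constant offsets and apply Lemma 2. The Lipschitz claim follows from (5), (6) and $|\partial_vH|\le\pi$.

For $k=N$, the ideal offsets must be replaced by functions. Let $\zeta\in(0,\frac14)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$ and equal to $1$ on $[\zeta,1-\zeta]$. In each round put
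$$e_{j,p}(x_1)=\sum_{q\in\mathbb Z}e_{j,p,q}\,\chi(x_1/\zeta+U-q),$$
with fresh independent variables $U$, uniform on $[0,1]$, and $e_{j,p,q}$, uniform on $[-1/K,1/K]$.

Suppose that the distinct first coordinates queried in a round are more than $\zeta$ apart. With probability at least $1-2k\zeta$ over $U$, they fall on the plateaus of distinct bumps, and then the offsets have the ideal law. Hence, for each $b$, the actual and ideal transcripts are within total variation
$$2kT\zeta+\mathbf P_b^{\rm ideal}\big(\text{in some round, two first coordinates are at a distance in }(0,\zeta]\big).$$
The ideal law does not depend on $\zeta$, and the event decreases to the empty set as $\zeta\downarrow0$. Choose $\zeta$ so that this bound is at most $\frac18$ for both $b$. The two actual transcripts are then within total variation $\frac12$, and Lemma 2 gives regret at least $\theta^2T/8$. ∎

The next result shows that Theorem 2 cannot be improved to a linear bound in general.

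**Theorem 3.** Let $N=k=2$. Suppose that Assumptions 1 and 3 hold, there is no coupled constraint, and a bound $V\ge V_1$ is known. Then some algorithm satisfies
$$\mathbf E[Err_{1,2}(T)]\le\frac{CT}{\log(2+S)},\qquad S=\frac{T}{\ell(1+V)}.$$

*Proof:* See Appendix C. ∎

**Remark 1.** The curve $\alpha\mapsto(H(\alpha,0),H(\alpha,\pi/2))$ is a figure eight with tangent angle $a\sin\alpha$. Player 1 moves a point along it in the direction $s$, and the best response of player 2 follows the tangent angle. One snapshot does not show the direction of travel, although the equilibrium depends on it. In Theorem 2, the sign $b$ is split into $N$ shares, one per player, while $N$ queries span only $N-1$ directions.

**Remark 2.** For $k=N$, the terms $h_j$ oscillate rapidly in $x_1$. They affect neither pseudo-gradients nor regrets. They are admissible because Assumption 1, like the assumptions of [1], does not bound the derivative of a cost in an opponent's strategy. Theorem 1 and the case $k\le N-1$ do not use this freedom.

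## IV. Distributed Bandit Feedback with $N+1$ Points and Delays

When other players' equilibrium strategies move quickly, an iterate cannot be expected to stay near $x_t^*$. Algorithm 1 instead guesses a primal-dual point at random and weights the guess by a kernel of its residual $R_t$.

With $N+1$ queries, only one linear projection of the primal residual is measured. This is enough, by the random Fourier feature identity [13]. Let $\psi(y)=\prod_l[1-|y_l|]_+$, and let $u$ have independent coordinates with the Fejér density $(1-\cos s)/(\pi s^2)$. This density has characteristic function $[1-|\cdot|]_+$, so
$$\mathbf E\cos\langle y,u\rangle=\psi(y).\tag{7}$$

---

**Algorithm 1: Distributed Residual Testing with $(N+1)$-Point Feedback**

**Initialization:** Choose $\epsilon\in(0,1]$. Put $D=n+2m$, $q=\lceil1/\epsilon\rceil$, $\gamma=\epsilon^{D+2}$, $\delta=\epsilon^{2D+3}$ and $z_i^0=0$.

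**Test round** $t=t_j=1+jq$:

1. Player $i$ draws $w_i$ uniformly from $I^{n_i}$ and a Fejér vector $u_i\in\mathbb R^{n_i}$. It sets $\xi_i=\Pi_{X_i}w_i$, $y_i=(1-\delta)\xi_i$ and $y_i'=y_i+r\delta u_i/\|u_i\|$. Player 1 also draws $w_0$ uniformly from $I^m$.
2. The profile $y$ is played. The queries are $y$ and $(y_i',y_{-i})$ for $i\in[N]$.
3. Player 1 relays $w_0$ to all players. Each player $i$ relays $g_{i,t}(y_i)$ and
$$A_i=\frac{\|u_i\|}{r\delta}\big(f_{i,t}(y_i',y_{-i})-f_{i,t}(y)\big)+\langle w_i-\xi_i,u_i\rangle,\qquad A_i'=\frac{\|u_i\|}{r\delta}\big(g_{i,t}(y_i')-g_{i,t}(y_i)\big).$$
4. When these messages arrive, player $i$ computes $\lambda=\Pi_{[0,\Lambda]^m}w_0$ and
$$Y=\cos\Big(\frac1\epsilon\sum_l(A_l+\lambda^\top A_l')\Big)\,\psi\Big(\frac{w_0-\lambda-g_t(y)}{\epsilon^2}\Big),\qquad z_i^{j+1}=\Pi_{X_i}\big(z_i^j+\gamma Y(\xi_i-z_i^j)\big).$$

**Other rounds** $t$: Player $i$ plays $z_i^j$ for the largest $j$ with $t_j\le t-\ell$, or $0$ if there is none.

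---

The iterates stay close to a moving average of past equilibria, with no assumption on any variation.

**Lemma 4.** Under Assumptions 1–3, there are deterministic numbers $p_j\in[c\epsilon^D,1]$ such that the sequence
$$\bar z^0=0,\qquad\bar z^{j+1}=(1-\gamma p_j)\bar z^j+\gamma p_jx^*_{t_j}$$
satisfies $\mathbf E\|z^j-\bar z^j\|^2\le C\epsilon^2$ for all $j$.

*Proof:* See Appendix D. ∎

As a result, play inherits every slowly varying convex property of the equilibria. This is the second main result.

**Theorem 4.** Let Assumptions 1–3 hold. Let $\varphi_t:X\to[0,\infty)$ be convex and $1$-Lipschitz with $\varphi_t(x_t^*)=0$, and put $W=\sum_{t<T}\sup_X|\varphi_{t+1}-\varphi_t|$. Then Algorithm 1, which does not use the functions $\varphi_t$, satisfies
$$\mathbf E\sum_{t=1}^T\varphi_t(x_t)\le C\Big(\epsilon T+(\ell+\epsilon^{-2D-3})(1+W)\Big).$$

*Proof:* Put $\varphi_t=\varphi_T$ for $t>T$, and let $a_j=\varphi_{t_j}(\bar z^j)$. By convexity and Lemma 4,
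$$a_{j+1}\le(1-c\epsilon^{2D+2})a_j+\sup_X|\varphi_{t_{j+1}}-\varphi_{t_j}|.$$
Since $a_0\le C$, summation gives $\sum_ja_j\le C\epsilon^{-2D-2}(1+W)$.

The test rounds and the first $\ell$ rounds contribute at most $C(\ell+\epsilon T)$. In any other round, $x_t=z^j$ with $0\le t-t_j<q+\ell$, so
$$\mathbf E\varphi_t(x_t)\le C\epsilon+a_j+\sup_X|\varphi_t-\varphi_{t_j}|.$$
Each $j$ occurs in at most $q\le2/\epsilon$ rounds, and the last terms sum to at most $(q+\ell)W$. ∎

**Corollary 1.** Let $1\le V\le T$, $\sigma=1/(2n+4m+4)$ and $\epsilon=(V/T)^\sigma$. Every player with $V_i\le V$ has
$$\mathbf E|Reg_i(T)|\le C\big(T^{1-\sigma}V^\sigma+\ell V\big),$$
whatever the other players' variations are. The same bound holds for $\mathbf E[R_g(T)]$ if $\sum_{t<T}\sup_X\|g_{t+1}-g_t\|\le V$.

*Proof:* Apply Theorem 4 to $\varphi_t(x)=\|x_i-x^*_{i,t}\|$ and to $\varphi_t(x)=c\|[g_t(x)]_+\|$. Use $R_g(T)\le\sum_t\|[g_t(x_t)]_+\|$. ∎

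**Corollary 2.** Fix $N\ge2$ and any dimensions $n_i$. Consider games on cubes under Assumptions 1–3, with fixed $\ell$ and with constants that admit the games of Section III. A guarantee $\mathbf E[Reg_1(T)]=O(T^{1-c})$, for some $c>0$ and all games with $V_1=0$, is achievable if and only if $k\ge N+1$.

*Proof:* Combine Theorem 2 and Corollary 1. ∎

We next find the optimal rate when $k\ge n+1$ and there is no coupled constraint. For scalar strategies, this covers every $k$ at or above the threshold. Put $d_i=n-n_i+1$. Algorithm 2 takes a gradient step only when the opponents' residual is small compared with that step.

---

**Algorithm 2: Certified Gradient Play with $(n+1)$-Point Feedback**

**Initialization:** Put $\gamma=\mu/L^2$, $\beta=\mu^2/(4L^2)$, $\eta=1/T$, $q=N+\ell$ and $z_i^0=0$. The test rounds of player $i$ are $t_j=i+jq$. It plays $z_i^j$ for $t_j\le t<t_{j+1}$, and $0$ before $t_0$.

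**Test round** $t=t_j$ **of player** $i$:

1. The opponents draw $w$ uniformly from $I^{n-n_i}$ and set $\xi_{-i}=\Pi_{X_{-i}}w$. Put $\xi_i=z_i^j$.
2. Using (4), the players obtain their blocks of a vector $\hat F$ with $\|\hat F-F_t(\xi)\|\le\eta$. The opponents relay to player $i$ their contributions to $\hat\rho=\|\hat F_{-i}+w-\xi_{-i}\|$.
3. Player $i$ computes $z^+=\Pi_{X_i}(z_i^j-\gamma\hat F_i)$ and $S=(2\hat\rho+3\eta)/L$. If $S\le\frac\beta8\|z^+-z_i^j\|$, it sets $z_i^{j+1}=z^+$. Otherwise it sets $z_i^{j+1}=z_i^j$.

---

**Lemma 5.** Let Assumptions 1 and 3 hold, with no coupled constraint, and put $e_j=\|z_i^j-x^*_{i,t_j}\|$. Then
$$\mathbf E\big[\|z_i^{j+1}-x^*_{i,t_j}\|\ \big|\ z_i^j\big]\le e_j-c\,e_j^{d_i}+C\eta^{d_i}.$$

*Proof:* See Appendix E. ∎

**Theorem 5.** Let Assumptions 1 and 3 hold, with no coupled constraint, and let $p\in\{1,2\}$.

1. Algorithm 2 satisfies, for every player $i$,
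$$\mathbf E[Err_{i,p}(T)]\le C\,T^{1-p/d_i}\big(\ell(1+V_i)\big)^{p/d_i}.$$
2. Fix any $k$, a player $i$ and $1\le V\le T$. For every algorithm there is a game on cubes, with $\mu=\frac12$, $L=\frac32$, interior equilibria and $V_i\le V$, such that
$$\mathbf E[Err_{i,p}(T)]\ge\tfrac12(16k)^{-p}\,T^{1-p/d_i}V^{p/d_i}.$$

*Proof:* Write $d=d_i\ge2$.

1\) We have $e_{j+1}\le\|z_i^{j+1}-x^*_{i,t_j}\|+\|x^*_{i,t_{j+1}}-x^*_{i,t_j}\|$ and $T\eta^d\le1$. So Lemma 5 telescopes to $\sum_j\mathbf Ee_j^d\le C(1+V_i)$. By (3), $\mathbf E[Err_{i,d}]\le C\ell(1+V_i)$. Hölder's inequality gives the claim.

2\) We combine a standard bump construction [14] with independent blocks as in [15]. Put $\epsilon=(V/T)^{1/d}/(8k)$, and split time into blocks of length $Q=\lceil(T/V)^{1-1/d}\rceil$. Draw an independent fair sign $b$ for each block. In each round, draw $\xi_t$ independently and uniformly from $[-\frac12,\frac12]^{d-1}$. With $\mathbf e$ the first unit vector, let
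$$f_{i,t}=\tfrac12\|x_i\|^2-\tfrac b2\langle\mathbf e,x_i\rangle\big[\epsilon-\|x_{-i}-\xi_t\|\big]_+,\qquad f_{l,t}=\tfrac12\|x_l-\xi_{l,t}\|^2\quad(l\ne i).$$
The map $F_t(x)-x$ is $\frac12$-Lipschitz, and $F_t$ vanishes at $x^*_{-i,t}=\xi_t$, $x^*_{i,t}=b\epsilon\mathbf e/2$. Hence $V_i\le\epsilon T/Q\le V$.

Compare two runs that differ only in the sign of one block. They coincide until a query $y$ in that block satisfies $\|y_{-i}-\xi_t\|<\epsilon$. Since $\xi_t$ is independent of the queries of round $t$, this happens with probability at most
$$kQ(2\epsilon)^{d-1}\le2k(4k)^{1-d}\le\tfrac12.$$
While the runs coincide, the $p$th power of the error, averaged over the two signs, is at least $(\epsilon/2)^p$. The expected total is thus at least $\frac T2(\epsilon/2)^p$, and some fixed sequence attains this bound. ∎

**Remark 3.** In Algorithm 1, all queries lie within $r\delta$ of the played profile, so its bounds also hold when the loss is averaged over the queries. Theorem 3 and Algorithm 2 use exploratory queries that are not charged to the opponents. By part 2 of Theorem 5, the exponent $\sigma$ in Corollary 1 cannot exceed $2/d_i$. It therefore has the right order $1/n$ when $m=O(n)$ and $n_i\le n/2$.

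## V. Example

Consider two players with $X_1=X_2=[-1,1]$, no coupled constraint, interior equilibria, the constants of Lemma 2 and fixed $\ell$. Suppose that $V_1\le V=T^\upsilon$ for a fixed $\upsilon\in[0,1)$, while $V_2$ is unrestricted. By (2), the minimax regret of player 1 is as follows.

| Points per round | Minimax regret | Source |
|---|---|---|
| $1$ | $\Theta(T)$ | Theorem 1 |
| $2$ | $\Omega(T/\log^2T)$ and $O(T/\log T)$ | Theorems 2 and 3 |
| any fixed $k\ge3$ | $\Theta(V)$ | Theorem 5 |

For a constant equilibrium strategy, the third evaluation reduces the regret from almost linear to bounded. With $N$ scalar players, the jump occurs between $N$ and $N+1$ evaluations, and the regret after it is $\Theta(T^{1-2/N}V^{2/N})$.

## VI. Conclusion

A player can learn its own slowly moving equilibrium strategy at a polynomial rate, regardless of the rest of the equilibrium, exactly when each round provides at least $N+1$ evaluations. Under one-point feedback, even sublinear regret is impossible.

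Three questions remain open. The first is whether $o(T)$ regret is possible for $N\ge3$ and $2\le k\le N$. The second is whether the lower bound for $k=N$ persists when costs are uniformly Lipschitz in all variables. The third is the exact exponent with coupled constraints, or when $N+1\le k\le n$.

## Appendix

### A. Proof of Lemma 2

1\) The pseudo-gradient has components
$$x_1-\theta s\cos(a\sin\alpha-v),\qquad x_2-\Delta(\pi Z_2+a\sin\alpha),\qquad x_j-\Delta\pi Z_j\quad(j\ge3).$$
In $\nabla F-\mathrm{Id}$, the $(1,1)$ entry is at most $a\theta$ in absolute value. The other entries of the first row are at most $\theta/\Delta$, the $(2,1)$ entry is at most $a\Delta$, and the remaining entries vanish. Since $\Delta\le\frac1{16}$,
$$\|\nabla F-\mathrm{Id}\|\le a\theta+\sqrt N\theta/\Delta+a\Delta\le\tfrac3{64}+\tfrac14+\tfrac3{16}<\tfrac12.$$
This gives $\mu$ and $L$. Also $\Delta(\pi K+a)<1$, so $|f_j|\le N+2$ and $\|F\|\le2\sqrt N\le N+2$.

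Put $x_1=\theta s(-1)^{\sum Z_j}$, and choose $x_2,\dots,x_N$ so that the last $N-1$ components of $F$ vanish. This point lies in $(-1,1)^N$ and has $v=\pi\sum Z_j+a\sin\alpha$. Thus $\cos(a\sin\alpha-v)=(-1)^{\sum Z_j}$, and the first component vanishes too.

2\) This is Le Cam's two-point argument [14]. The two laws of $x_{1,t}$ have a common part of mass at least $1-\varepsilon$, and $\frac12[(x-\theta)^2+(x+\theta)^2]\ge\theta^2$ for all $x$. By (2), the regret averaged over $b$ and over the random sequence is at least $(1-\varepsilon)\theta^2T/4$. Some fixed sequence attains at least this average. ∎

### B. Proof of Lemma 3

Suppose first that all queries have the same first coordinate $y_1$. The observations then depend on $(s,\omega)$ only through $\omega+sy_1$ modulo $2\pi$. This angle is uniform and independent of the bits, slopes and offsets, so the two laws are equal.

Otherwise, partition the queries into groups that share the same offsets. There are at least two groups in the ideal case and one in the constant case. In both cases, the differences within groups span a space of dimension at most $N-2$.

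Hence there is a nonzero vector $\nu=(\nu_2,\dots,\nu_N)$ such that $\sum_{l\ge2}\nu_ly_l$ takes a constant value $\beta_G$ on each group $G$. Normalize it so that $\|\nu\|_\infty=\nu_j=1$ for some $j\ge2$. Then $|\beta_G|\le N-1$.

At a query $y\in G$, we have $y_j=\beta_G-\sum_{l\ne1,j}\nu_ly_l$. The terms of $f_j(y)$ with index $p$ therefore equal
$$-\pi\Delta z_{j,p}y_j+e_{j,p}(y_1)+\sum_{l\ne1,j}u_{j,p,l}y_l=\big(e_{j,p}(y_1)-\pi\Delta z_{j,p}\beta_G\big)+\sum_{l\ne1,j}\big(u_{j,p,l}+\pi\Delta z_{j,p}\nu_l\big)y_l.$$
Let $W_p$ be the vector of the bracketed coefficients, over all $G$ and $l$. Its law $Q_0$ given $z_{j,p}=0$ is uniform on a cube of side $2/K$. Its law $Q_1$ given $z_{j,p}=1$ is a translate of $Q_0$ by a vector of $\ell_1$-norm at most $\pi\Delta N^2$. Thus
$$\mathrm{TV}(Q_0,Q_1)\le\tfrac K2\pi\Delta N^2=\tfrac\pi8<\tfrac12.$$

Condition on $s$, on $\omega$ and on the bits, slopes and offsets of all players other than $j$. Their joint law does not depend on $b$, because the parity of $Z_j$ is uniform. Given these variables, the observations are a function of $(W_1,\dots,W_K)$ that does not depend on $b$. The bits $z_{j,p}$ are uniform subject to a prescribed parity, which is opposite for the two values of $b$.

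As in the XOR lemma of [16], the two conditional laws of $(W_p)_p$ differ by
$$\pm2^{1-K}\sum_{z\in\{0,1\}^K}(-1)^{\sum z_p}\bigotimes_pQ_{z_p}=\pm2^{1-K}(Q_0-Q_1)^{\otimes K}.$$
Their total variation distance is therefore $\mathrm{TV}(Q_0,Q_1)^K\le2^{-K}$. ∎

### C. Proof of Theorem 3

We may assume $\log S\ge8B$, since otherwise the bound is trivial. Put
$$\epsilon^2=8B/\log S,\qquad p_0=\exp(-2B/\epsilon^2)=S^{-1/4},\qquad\gamma=p_0\epsilon^4.$$
Use test rounds $t_j=1+j\ell$, and let player 1 play its estimates as in (3), starting from $0$.

Consider a test round with estimate $z$, and omit the time index. Draw $\xi$ uniformly from $X_2$ and $u$ uniformly from the unit sphere of $\mathbb R^{n_1}$. Query $(z,\xi)$ and $y=((1-\epsilon)z+r\epsilon u,\xi)$. Set
$$A(\xi)=\exp\Big(-\frac{f_2(z,\xi)+B}{\epsilon^2}\Big)\in[p_0,1],\qquad G=A(\xi)\frac{n_1}{r\epsilon}f_1(y)u,\qquad z^+=\Pi_{X_1}(z-\gamma G).$$

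Let $\varpi$ be the probability measure on $X_2$ with density proportional to $A$, and let $\xi^\circ$ minimize $f_2(z,\cdot)$ on $X_2$. As in simulated annealing [17], $\varpi$ concentrates near $\xi^\circ$. Indeed,
$$s^{n_2}\int_{X_2}A(\xi^\circ+s(\xi-\xi^\circ))\,d\xi$$
is the integral of $A$ over $\xi^\circ+s(X_2-\xi^\circ)$, so it is nondecreasing in $s\in(0,1]$. Differentiating at $s=1$ gives
$$n_2\epsilon^2\ge\int\langle\nabla_2f_2(z,\xi),\xi-\xi^\circ\rangle\,d\varpi\ge\mu\int\|\xi-\xi^\circ\|^2\,d\varpi.$$
Put $p=\mathbf EA\ge p_0$. The one-point identity and the Lipschitz property of $F$ now give
$$\|\mathbf EG-p\nabla_1f_1(z,\xi^\circ)\|\le Cp\epsilon.$$

Let $e=\|z-x_1^*\|$. Strong monotonicity and (1) give $\langle F(z,\xi^\circ),(z,\xi^\circ)-x^*\rangle\ge\mu e^2$. The second player's term in this inner product is nonpositive, by optimality of $\xi^\circ$. Hence, for a constant $C_1$,
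$$\langle\mathbf EG,z-x_1^*\rangle\ge p\mu e(e-C_1\epsilon).$$

The function $\Phi(z)=[\|z-x_1^*\|-C_1\epsilon]_+^2$ is the squared distance to a ball, so its gradient is $2$-Lipschitz. Projection onto $X_1$ does not increase it. Since $\|G\|\le C/\epsilon$,
$$\mathbf E\Phi(z^+)\le\Phi(z)-2\gamma p_0\mu\,\Phi(z)+C\gamma^2/\epsilon^2.$$
Moving $x_1^*$ by a distance $v$ changes $\Phi$ by at most $Cv$. Summing over the $J\le1+T/\ell$ tests, and using $e^2\le2\Phi+C\epsilon^2$, we obtain
$$\sum_j\mathbf Ee_j^2\le C\epsilon^2J+C(1+V)p_0^{-2}\epsilon^{-4}.$$
By (3), $\mathbf E[Err_{1,2}]\le CT/\log S+CTS^{-1/2}\log^2S\le CT/\log(2+S)$. ∎

### D. Proof of Lemma 4

Fix a test round and omit its index. With $w=(w_1,\dots,w_N,w_0)$, we have $\zeta:=(\xi,\lambda)=\Pi_{\mathcal Z}w$. Split $R(w)=(R^x,R^\lambda)$, and define
$$\kappa=\psi(R^x/\epsilon)\,\psi(R^\lambda/\epsilon^2),\qquad p=\mathbf E\kappa\le1.$$
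We have $\kappa\ge2^{-n-m}$ when $R(w)\in[-\frac\epsilon2,\frac\epsilon2]^n\times[-\frac{\epsilon^2}2,\frac{\epsilon^2}2]^m$. This box has volume $\epsilon^D$, so Lemma 1 gives $p\ge c\epsilon^D$.

We first show that a positive weight certifies the guess. Let $\zeta^*=(x^*,\lambda^*)$. Assumption 2 gives $\langle M(\zeta^*),\zeta-\zeta^*\rangle\ge0$, and the projection gives $\langle w-\zeta,\zeta-\zeta^*\rangle\ge0$. By strong monotonicity of $F$ and convexity of $g$,
$$\langle R(w),\zeta-\zeta^*\rangle\ge\langle M(\zeta)-M(\zeta^*),\zeta-\zeta^*\rangle\ge\mu\|\xi-x^*\|^2.$$
If $\kappa>0$, the left side is at most $\sqrt n\,\epsilon\|\xi-x^*\|+m\Lambda\epsilon^2$. Thus
$$\kappa>0\ \Longrightarrow\ \|\xi-x^*\|\le C\epsilon.\tag{8}$$

Next let $Y^0=\cos(\langle R^x,u\rangle/\epsilon)\,\psi(R^\lambda/\epsilon^2)$. By (7), $\mathbf E[Y^0\mid w]=\kappa$. By (4) and the Lipschitz continuity of $\psi$ and $g$,
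$$|Y-Y^0|\le\min\{2,C\delta\|u\|/\epsilon\}+C\delta/\epsilon^2.$$
Since $\min\{2,s\}\le\sqrt{2s}$ and $\mathbf E\|u\|^{1/2}\le C$, the choice of $\delta$ gives
$$\mathbf E|Y-Y^0|\le C\epsilon^{D+1}\le C\epsilon p.$$
Together with (8), this shows that for every fixed $z\in X$,
$$\mathbf E[Y(\xi-z)]=p\big(x^*-z+h(z)\big)\quad\text{with }\|h(z)\|\le C\epsilon.\tag{9}$$

Restore the index $j$, and put $v_j=z^j-\bar z^j$. The draws of test $j$ are independent of $z^j$. Given $z^j$, the vector $z^j+\gamma Y(\xi-z^j)-\bar z^{j+1}$ has mean $(1-\gamma p_j)v_j+\gamma p_jh(z^j)$, by (9). Since $|Y|\le1$, its variance is at most $C\gamma^2\le C\gamma p_j\epsilon^2$.

Projection onto $X$ does not increase the distance to $\bar z^{j+1}\in X$. By convexity of the squared norm,
$$\mathbf E\|v_{j+1}\|^2\le(1-\gamma p_j)\mathbf E\|v_j\|^2+C\gamma p_j\epsilon^2.$$
As $v_0=0$, the claim follows by induction. ∎

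### E. Proof of Lemma 5

Omit the time indices. Write $z=z_i^j$, $e=e_j$, $\bar e=\|\xi-x^*\|\ge e$ and $\rho=\|F_{-i}(\xi)+w-\xi_{-i}\|$. Note that $|\rho-\hat\rho|\le\eta$.

The projection inequality for $\xi_{-i}$ and the opponents' equilibrium conditions give
$$\langle F_{-i}(\xi)-F_{-i}(x^*),\xi_{-i}-x^*_{-i}\rangle\le\rho\bar e.$$
By strong monotonicity,
$$\langle F_i(\xi)-F_i(x^*),z-x_i^*\rangle\ge\mu\bar e^2-\rho\bar e\ge\tfrac34\mu\bar e^2-\rho^2/\mu.$$
Since $x_i^*=\Pi_{X_i}(x_i^*-\gamma F_i(x^*))$, it follows that
$$\|\Pi_{X_i}(z-\gamma F_i(\xi))-x_i^*\|^2\le e^2-\tfrac32\gamma\mu\bar e^2+\frac{2\gamma\rho^2}\mu+\gamma^2L^2\bar e^2\le(1-2\beta)e^2+\frac{2\rho^2}{L^2}.$$
Taking square roots and using $\gamma\le1/L$, we get
$$e^+:=\|z^+-x_i^*\|\le(1-\beta)e+S.\tag{10}$$

If the step is accepted, then $S\le\frac\beta8(e+e^+)\le\frac\beta8(2e+S)$. So $S\le\beta e/2$, and (10) gives $e^+\le(1-\beta/2)e$. In particular, an update never increases the distance to $x_i^*$.

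If $S\le\beta^2e/16$, then (10) gives $\|z^+-z\|\ge e-e^+\ge\beta e/2$, so the step is accepted. Now $S\le(2\rho+5\eta)/L$. When $e\ge160\eta/(L\beta^2)$, acceptance therefore follows from $\rho\le L\beta^2e/64$.

Apply Lemma 1 to the map
$$w\mapsto F_{-i}(z,\Pi_{X_{-i}}w)+w-\Pi_{X_{-i}}w$$
on $\mathbb R^{d_i-1}$. Since $e\le2B$, the event $\rho\le L\beta^2e/64$ has probability at least $c\,e^{d_i-1}$. The expected decrease of the distance is then at least $c\,e^{d_i}$.

When $e<160\eta/(L\beta^2)$, the claim holds because the distance does not increase and $c\,e^{d_i}\le C\eta^{d_i}$. ∎
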